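# Logarithmic Law for the Optimal Stability of Resonantly Delay-Coupled Phase Oscillators with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interactions are instantaneous and edge weights are bounded, the best synchronization rate of a network grows in proportion to its number of nodes $M$. Here, we determine what remains of this gain under a transmission delay $\tau$. We consider identical phase oscillators whose period divides $\tau$, or equivalently linear consensus dynamics, with nonnegative weights below a fixed bound. We prove that the optimal asymptotic decay rate over all networks is $[\ln M+O(\ln\ln M)]/\tau$. The rate stays bounded for networks with equal indegrees, reciprocal networks, master-slave networks, and all networks whose adjacency and indegree matrices can be triangularized together. Logarithmic rates force exactly one indegree to approach zero and all others to diverge. In this setting, size improves stability without limit only when heterogeneity and nonreciprocity are combined.

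---

*Introduction*—The usefulness of a synchronized state often depends on how quickly it recovers from perturbations. This rate matters for agents that must reach agreement over a communication network [1] and for optical oscillators that compute by locking their phases [2]. In both cases, signals take time to arrive and each link has limited strength. Without delay, weak links can be compensated by adding nodes, since an all-to-all network of $M$ nodes relaxes at a rate proportional to $M$. It is natural to ask whether size can still be converted into stability when the interactions are delayed, and which networks do so best.

For instantaneous coupling, the master stability function (MSF) [3] has identified directed hierarchical networks as optimal under several constraints [4], and related results hold for constrained convergence rates [5]. Limits on performance are known for random networks of pulse-coupled oscillators [6] and for consensus protocols in which the whole Laplacian term is delayed [7–9]. When only the transmitted signal is delayed, the usual modal reduction requires equal indegrees [10,11]. Barioni, Montanari, and Motter [12] recently extended it to networks whose adjacency and indegree matrices can be triangularized together. Their numerical optimization, performed in part under a bound on each edge weight, produced heterogeneous, directed networks resembling master-slave configurations. To our knowledge, the dependence of the global optimum on the network size has not been studied.

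In this Letter, we obtain this dependence for phase oscillators with a resonant delay and bounded nonnegative weights. The optimal rate grows as $(\ln M)/\tau$, with a leading coefficient that does not depend on the weight bound. We also prove that neither heterogeneity nor nonreciprocity alone gives unbounded growth, and that large optimal networks lie outside the class for which the MSF reduction of Ref. [12] is exact. These networks have a single node that is almost a master, and the weak input to that node is indispensable.

*Stability problem for bounded weights*—Consider $M\ge2$ identical oscillators,

$$\dot\phi_j(t)=\omega+\sum_{k=1}^M A_{jk}\sin\big(\phi_k(t-\tau)-\phi_j(t)\big),\tag{1}$$

with weights $A_{jk}\ge0$ and indegrees $d_j=\sum_kA_{jk}$. Self-interactions are allowed. If two indegrees differ, the state $\phi_j=\Omega t$ exists only when $\Omega=\omega$ and $\sin\omega\tau=0$. We take the attractive case $\omega\tau\in2\pi\mathbb Z$, which we call resonant, so that all networks share the same synchronous state. The variational equation is the delayed consensus protocol

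$$\dot{\boldsymbol\eta}(t)=-\Delta\boldsymbol\eta(t)+A\boldsymbol\eta(t-\tau),\qquad \Delta=\operatorname{diag}(d_1,\dots,d_M),\tag{2}$$

with characteristic function

$$\chi(\lambda)=\det\big(\lambda I+\Delta-e^{-\lambda\tau}A\big).\tag{3}$$

A uniform phase shift gives one root $\lambda=0$. We define the synchronization rate as

$$\Gamma(A)=-\max\{\operatorname{Re}\lambda:\ \lambda\text{ is a zero of }\chi(\lambda)/\lambda\}.\tag{4}$$

Thus $-\Gamma$ is the largest nonneutral Lyapunov exponent. As in Ref. [12], longitudinal modes are included. The optimal rate is

$$\Gamma^*_M=\sup\{\Gamma(A):\ A\in\mathbb R^{M\times M},\ 0\le A_{jk}\le A_{\max}\}.\tag{5}$$

For $\tau=0$, one has $\Gamma\le\operatorname{tr}(\Delta-A)/(M-1)\le MA_{\max}$, with equality for the all-to-all network of weight $A_{\max}$.

*Optimal rate for large networks*—Our central result is that a delay turns this linear growth into logarithmic growth.

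**Result 1.** *Fix $\tau>0$ and $A_{\max}>0$ in Eqs. (2)–(5). There is a constant $c$, depending only on $A_{\max}\tau$, such that for all sufficiently large $M$,*

$$\ln M-4\ln\ln M-c\ \le\ \tau\,\Gamma^*_M\ \le\ \ln M+3\ln\ln M+c.\tag{6}$$

*The lower bound is achieved by explicit networks with only three distinct indegrees.*

The two bounds are proved in the Supplemental Material (SM), Secs. SI and SII. We describe the ideas here, in units where $\tau=1$.

A node can give weight at most $A_{\max}$ to a master. Strongly coupled nodes must therefore receive most of their input from one another, and the resulting cycles sustain a slow mode. Giving the master a very weak input creates a second family of cycles, which pass through it. We arrange for this family to contribute a term $\epsilon UK/\lambda$ to the normalized characteristic function. Here $\epsilon$ is small, $U(\lambda)$ is of moderate size, and $K(\lambda)$ is the transfer function of a long path, which becomes very large in the left half-plane.

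The large factor disappears if the cycles that avoid the master supply the first term in the identity

$$\epsilon U\,\frac{K|_{\lambda=0}-K}{\lambda}+\epsilon U\,\frac{K}{\lambda}=\epsilon U\,\frac{K|_{\lambda=0}}{\lambda}.\tag{7}$$

That term is a distributed delay, and the cancellation is in the spirit of finite spectrum assignment [13]. The difficulty is to realize it with a single discrete delay and bounded nonnegative weights. We show that $O(\sigma^4e^\sigma)$ nodes do so accurately on the whole half-plane $\operatorname{Re}\lambda\ge-\sigma$.

For the upper bound, we expand $\chi'/\chi$ as a sum over closed walks, all of which have nonnegative weight. A root-free half-plane then limits both the weight of these walks and the number of weakly coupled nodes. Beyond the upper bound in Eq. (6), the two limits are incompatible with $A_{jk}\le A_{\max}$. This use of positivity is modeled on the explicit-formula bounds for discriminants in number theory [14].

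*Role of heterogeneity and nonreciprocity*—The growth in Eq. (6) is absent from the standard classes of networks (SM, Sec. SIII).

**Result 2.** *For Eq. (2) with $\tau>0$, $A_{jk}\ge0$, and any $M\ge2$, the following bounds hold.*

| Class of networks | Weight bound needed | Rate |
|---|---|---|
| Equal indegrees, possibly directed | none | $\Gamma<2/\tau$ |
| Reciprocal ($A=A^\top$), any indegrees | none | $\Gamma\le6/\tau$ |
| Some node has no input from the others | $A_{jk}\le A_{\max}$ | $\Gamma\le A_{\max}$ |
| $A$ and $\Delta$ simultaneously triangularizable | $A_{jk}\le A_{\max}$ | $\Gamma\le\max\{2/\tau,A_{\max}\}$ |

We have not optimized the constants 2 and 6. Combined with Result 1, the first two rows show that large optimal networks must be both heterogeneous and nonreciprocal. For the present model, this proves the conclusion suggested by the numerical results of Ref. [12]. The third row covers all master-slave networks, and the fourth covers all networks for which the generalized MSF is exact. Restricting the optimization to any of the four classes loses a factor at least of order $\ln M$.

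*Structure of the optimal networks*—Although a strict master is suboptimal, an approximate master is unavoidable (SM, Sec. SIV).

**Result 3.** *Fix $\tau>0$ and $c>0$. Along any sequence of nonnegative networks with $M\to\infty$ and $\tau\Gamma\ge c\ln M$ in Eq. (2), the smallest indegree tends to zero and the second smallest tends to infinity.*

No weight bound is needed for this statement. When the bound is imposed, Results 2 and 3 together show that the optimum is singular. Deleting the vanishing input to the exceptional node lowers the rate from order $(\ln M)/\tau$ to at most $A_{\max}$. Thus an arbitrarily small change in the weights of a large network can change its rate by an arbitrarily large amount.

*Extension to phase-amplitude oscillators*—Consider the Stuart-Landau network

$$\dot u_j=\Big[\tfrac\beta2+i\omega-(1+i\gamma)|u_j|^2\Big]u_j+\sum_kA_{jk}\big(u_k(t-\tau)-u_j(t)\big),\tag{8}$$

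with $\beta>0$ and $\tau$ a multiple of the period of an isolated oscillator. In the co-rotating frame, the local Jacobian has eigenvalues $0$ and $-\beta$, and the coupling Jacobians are $\pm I_2$. The characteristic function is therefore

$$\chi(\lambda)\,\det\big((\lambda+\beta)I+\Delta-e^{-\lambda\tau}A\big).\tag{9}$$

The second factor can only lower the rate, so all the upper bounds above and Result 3 hold for Eq. (8) with any $\beta>0$ and $\gamma$. The lower bound in Eq. (6) also holds if the amplitudes relax quickly enough. The condition $\beta\tau\ge M$ suffices (SM, Sec. SI).

*Conclusion*—For phase oscillators with a resonant delay and bounded nonnegative weights, any asymptotic synchronization rate $\Gamma$ can be reached, and the number of nodes required is $e^{(1+o(1))\Gamma\tau}$ as $\Gamma\to\infty$. Networks of this size must be heterogeneous and directed, and they must contain one weakly driven pacemaker.

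These statements concern Lyapunov exponents at large $M$. Our construction uses extremely small, precisely chosen weights, and it has transients lasting at least of order $\tau M/\ln^2M$. It shows how far the spectral objective can be pushed, but it is not a practical design. The optimal scaling under constraints on transients or weight precision remains open, as does the scaling for nonresonant delays and coupled lasers.

---

# SUPPLEMENTAL MATERIAL

Throughout, we rescale time so that $\tau=1$. The weight bound becomes $a=A_{\max}\tau$, and we write $z=e^{-\lambda}$.

## SI. Construction of networks with logarithmic rate

In this section, we prove the lower bound in Result 1. We fix $a$ and take the target rate $\sigma$ to be sufficiently large. Set

$$d=2\sigma,\quad D=5de^\sigma,\quad q=1-\frac a{2d},\quad m=\Big\lceil\frac{6dD}a\Big\rceil,\quad J=\lceil6m\sigma\rceil,\quad\epsilon=e^{-2D}.$$

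Then $q^m\le e^{-3D}$, while $m$ and $J$ grow at most polynomially in $D$. Define

$$w=\frac{dz}{\lambda+d},\qquad v=\frac{2dz}{\lambda+D}.$$

On the half-plane $H=\{\operatorname{Re}\lambda\ge-\sigma\}$, these functions satisfy

$$|w|\le2e^\sigma,\qquad|v|\le\tfrac12.\tag{S1}$$

**Positive approximation of a distributed delay.** Let $\xi=v/w$, so that $\lambda+D=2(D-d)/(2-\xi)$. We have

$$\frac{1-z}\lambda=v\,\Psi(\xi),\qquad\Psi=\frac{\lambda+D}{2d}\int_0^1e^{-\theta D}e^{\theta(\lambda+D)}\,d\theta.$$

As a function of $\xi$, the quantity $\lambda+D$ is analytic for $|\xi|<2$ and has nonnegative Taylor coefficients. The same is therefore true of $\Psi=\sum_{j\ge0}\Psi_j\xi^j$. Since $\xi=1$ corresponds to $\lambda=D-2d$,

$$\sum_j\Psi_j=\Psi(1)\le\frac Dd\,e^{D-2d}\le e^D.$$

For $n\ge1$, define the polynomial $T_n=\sum_{j=0}^{n-1}\Psi_jv^{j+1}w^{n-j}$. We claim that

$$\Big|w^n\frac{1-z}\lambda-T_n\Big|\le e^D\qquad\text{on }H.\tag{S2}$$

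If $|\xi|\le1$, the difference equals $v^{n+1}\sum_{j\ge n}\Psi_j\xi^{j-n}$, which gives the claim. If $|\xi|>1$, then $|w|<|v|\le\frac12$. In that case $|T_n|\le e^D/4$ and $|w^n(1-z)/\lambda|\le e^\sigma/2$, which also gives the claim.

**Feedback weights.** Define

$$V=\frac{D-2d}{2d}\sum_{j=1}^Jv^j,\qquad K(w)=(1-q)\sum_{n=1}^mq^{n-1}w^{m+n}.$$

By Eq. (S1), $|V|\le D$ on $H$. For $1\le n\le2m$, let $c_n$ be the sum of the coefficients of $K$ of degree at least $n$. Then $0<c_n\le1$, $c_m=1-q^m$, and $K(1)-K(w)=(1-w)\sum_nc_nw^{n-1}$. Since $z(1-w)=w(\lambda/d+1-z)$, it follows that

$$z\,\frac{K(1)-K(w)}\lambda=\sum_{n=1}^{2m}c_nw^n\Big(\frac1d+\frac{1-z}\lambda\Big).\tag{S3}$$

Treating $v$ and $w$ as independent variables, define numbers $Q_{ji}$ by

$$Q=V\Big[\epsilon\sum_{n=1}^{2m}c_n\Big(\frac{w^n}d+T_n\Big)-q^mw^m\Big]=\sum_{j\ge1}\sum_{i=1}^{2m}Q_{ji}v^jw^i.\tag{S4}$$

All $Q_{ji}$ are nonnegative because $\epsilon c_m/d\ge e^{-3D}\ge q^m$. Their sum satisfies

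$$\sum_{j,i}Q_{ji}\le2mDJ\epsilon(1+e^D)\le e^{-D/2}.\tag{S5}$$

Write $Q=Q^{\le}+Q^{>}$, separating the terms with $j\le J$ from those with $j>J$. By Eq. (S1) and the choice of $J$,

$$|Q^>|\le e^{-D/2}\,2^{-J}(2e^\sigma)^{2m}\le e^{-D/2}\qquad\text{on }H.\tag{S6}$$

**An auxiliary network.** Take a pacemaker node $0$ and three chains of nodes, $F_1,\dots,F_J$, $S_1,\dots,S_m$, and $R_1,\dots,R_{2m}$. The following table defines a diagonal matrix $\Lambda$ and a nonnegative matrix $B$. We use the convention $S_{m+1}=R_0=F_1$, and unlisted entries are zero.

| Row | Entry of $\Lambda$ | Entries of $B$, by column |
|---|---|---|
| $0$ | $0$ | $\epsilon$ at $R_m$ |
| $F_j$ | $D$ | $2d$ at $F_{j+1}$ if $j<J$; $D-2d$ at $S_1$; $2dQ_{ji}$ at each $R_i$ |
| $S_n$ | $d$ | $qd$ at $S_{n+1}$; $(1-q)d=a/2$ at $0$ |
| $R_i$ | $d$ | $d$ at $R_{i-1}$ |

Assign the weight $zB_{jk}/(\lambda+\Lambda_{jj})$ to a step from $j$ to $k$. Every cycle passes through $F_1$, so no two cycles are disjoint. Hence $\det[I-z(\lambda I+\Lambda)^{-1}B]$ equals one minus the total weight of the simple cycles. These are of three types:

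- Cycles that traverse the whole chain $S$ and then step to $F_1$ contribute $Vq^mw^m$.
- Cycles that step directly from $F$ to $R$ contribute $Q^\le$.
- Cycles that pass through node $0$ contribute $\epsilon zVK(w)/\lambda$.

Consequently, $\det(\lambda I+\Lambda-zB)=(\lambda+d)^{3m}(\lambda+D)^Jf(\lambda)$, where

$$f=\lambda\big(1-Vq^mw^m-Q^\le\big)-\epsilon zVK(w).$$

Substituting Eqs. (S3) and (S4) gives

$$f=\lambda(1+E)-\epsilon zVK(1),\qquad E=Q^>+\epsilon V\sum_{n=1}^{2m}c_n\Big(w^n\frac{1-z}\lambda-T_n\Big).$$

On $H$, Eqs. (S2) and (S6) imply $|E|\le e^{-D/2}+2mDe^{-D}<\frac12$. Moreover, $|\epsilon zVK(1)|\le De^{\sigma-2D}<e^{-D}/2$. Thus $|f-\lambda|<|\lambda|$ at every point of $H$ with $|\lambda|\ge e^{-D}$.

By Rouché's theorem, $f$ has exactly one zero $\lambda_0$ in $H$, and this zero is simple. Since $f(0)<0<f(e^{-D})$, we have $0<\lambda_0<e^{-D}$.

**Matching the indegrees.** Evaluate the step weights at $\lambda_0$. Let $h_k>0$ be the total weight of the nonempty paths that start at $k$ and stop on first reaching $F_1$. Because $f(\lambda_0)=0$, we have $h_{F_1}=1$, and hence

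$$e^{-\lambda_0}Bh=(\lambda_0I+\Lambda)h.\tag{S7}$$

Rescale $h$ so that $h_0=1$, and let $h^*=\max_jh_{F_j}$. As $\sigma\to\infty$, we have $w(\lambda_0)^{2m}\to1$ and $d/D\to0$. Equations (S5) and (S7) then give, uniformly in the indices,

$$\begin{aligned}
h_{R_i}&=(1+o(1))\,h_{F_1},\\
h_{S_n}&=(1+o(1))\big(1-q^{m-n+1}+q^{m-n+1}h_{F_1}\big),\\
h_{F_j}&=(1+o(1))\,h_{S_1}+o(1)\,h^*.
\end{aligned}$$

Since $q^m\to0$, the last two lines yield $h_{F_j}=1+o(1)+o(1)h^*$. It follows that every entry of $h$ is $1+o(1)$.

Now set $A'_{jk}=e^{-\lambda_0}B_{jk}h_k/h_j$. By Eq. (S7), the indegree matrix of $A'$ is $\Lambda+\lambda_0I$. Its characteristic function is the determinant computed above, evaluated at $\lambda+\lambda_0$. Therefore $\Gamma(A')>\sigma$.

**Enforcing the weight bound.** For large $\sigma$, we have $A'\le2B$ entrywise. The entries of $A'$ are thus at most $a$ in column $0$, at most $2D$ in column $S_1$, and at most $4d$ in every other column.

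Replace each node $k$ by $n_k$ copies. Take $n_0=1$, any integer $n_{S_1}\ge2D/a$, and $n_k=\lceil4d/a\rceil$ otherwise. Let each copy of $j$ receive weight $A'_{jk}/n_k$ from each copy of $k$. The resulting matrix $A$ has entries in $[0,a]$, and its indegrees take the three values $\lambda_0$, $d+\lambda_0$, and $D+\lambda_0$.

The matrix $A$ acts as $A'$ on vectors that are constant on each set of copies. It annihilates vectors that sum to zero on each set. The only new characteristic roots are therefore $-d-\lambda_0$ and $-D-\lambda_0$, so $\Gamma(A)>\sigma$.

By varying $n_{S_1}$, we obtain every size

$$M\ge1+(J+3m)\lceil4d/a\rceil+\lceil2D/a\rceil.$$

The right-hand side is $O(\sigma^4e^\sigma)$. Choosing $\sigma=\ln M-4\ln\ln M-c$, with $c$ large in terms of $a$, proves the lower bound in Eq. (6). ∎

**Amplitude modes.** For the second factor of Eq. (9), repeat the cycle expansion with $\Lambda+\beta I$ in place of $\Lambda$. If $\beta\ge M$, then $\beta\ge D$ for large $M$. On $H$, the functions that replace $w$, $v$, and $z/\lambda$ then have modulus at most $\frac12$. The total cycle weight has modulus at most $Dq^m+e^{-D/2}+\epsilon D<1$, so there is no root in $H$. The shift by $\lambda_0$ and the copying of nodes preserve this property.

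**Transients.** Take a constant initial history equal to $1$ at node $0$ and to $0$ elsewhere. The solution of Eq. (2) is nonnegative, so $\eta_0(t)\ge e^{-\lambda_0t}$. The copies of $R_{2m}$ remain at zero for $t\le2m$, because the signal has not yet reached them. The disagreement is therefore $1-o(1)$ until time $2m$, which is of order $M/\ln^2M$.

## SII. Upper bound for arbitrary networks

In this section, $A$ is any nonnegative matrix and $2\le\sigma\le\Gamma(A)$. The constants in $O(\cdot)$ are absolute. The weight bound enters only in the last step.

**Expansion in closed walks.** Let $g=\chi'/\chi-1/\lambda$, which is analytic for $\operatorname{Re}\lambda>-\sigma$, and let $C(\lambda)=(\lambda I+\Delta)^{-1}A$. For $\operatorname{Re}\lambda\ge1$, the maximum row-sum norm satisfies $\|C\|_\infty\le1$. Jacobi's formula and the Neumann series then give

$$g=-\frac1\lambda+\sum_{k\ge0}z^kU_k,\tag{S8}$$

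where

$$U_0=\operatorname{tr}(\lambda I+\Delta)^{-1},\qquad U_k=\operatorname{tr}\big[C^k\big(I+(\lambda I+\Delta)^{-1}\big)\big]\quad(k\ge1).$$

In this half-plane, $|U_k|\le2M$ and the series converges uniformly.

**Growth of the logarithmic derivative.** We show that

$$|g(\lambda)|=O(M\sigma^2)\qquad\text{for }\operatorname{Re}\lambda\ge1-\sigma.\tag{S9}$$

By Eq. (S8), it suffices to treat $1-\sigma\le\operatorname{Re}\lambda\le1$. Fix a point $\mu$ with $\operatorname{Re}\mu=1$. Since $\|e^{-\mu}C(\mu)\|_\infty\le1/e$,

$$|\chi(\mu)|\ge(1-e^{-1})^M\prod_j|\mu+d_j|.$$

A determinant is bounded by the product of its absolute row sums, and $|\mu+d_j|\ge\max\{1,d_j\}$. For $|\lambda-\mu|\le\sigma+3$, this gives

$$|\chi(\lambda)|\le\prod_j\big(|\lambda+d_j|+d_j|z|\big)\le(\sigma+4+e^{\sigma+2})^M\prod_j|\mu+d_j|.$$

The entire function $P(\lambda)=\mu\chi(\lambda)/[\lambda\chi(\mu)]$ therefore satisfies $\ln|P|\le O(M\sigma)$ on the disk $|\lambda-\mu|<\sigma+1$. Here we use $|\mu/\lambda|\le\sigma+4$ when $|\lambda|\ge1$, and the maximum principle on the unit disk otherwise. The function $P$ has no zeros in $|\lambda-\mu|<\sigma+1$, and $P(\mu)=1$.

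The Borel–Carathéodory inequality [15] states that an analytic function $F$ on $|u|<R$, with $F(0)=0$ and $\operatorname{Re}F\le b$, satisfies $|F'(u)|=O\big(bR/(R-|u|)^2\big)$. Applying it to $\ln P(\mu+u)$, with $R=\sigma+1$ and $|u|\le\sigma$, proves Eq. (S9).

**A sum rule.** Each term $z^kU_k$ is the Laplace transform of a nonnegative function $Z_k$. For $k=0$, this function is $Z_0(t)=\sum_je^{-d_jt}$. For $k\ge1$, we have

$$z^kU_k=-\frac1k\,\frac{d}{d\lambda}\big(z^k\operatorname{tr}C^k\big).$$

The trace is a nonnegative combination of products $\prod_{i=1}^k(\lambda+d_{j_i})^{-1}$. Each product is the transform of $t^{k-1}\int e^{-t\sum_i\theta_id_{j_i}}d\theta$, where $\theta$ ranges over the unit simplex. Thus $Z_k(t)=0$ for $t<k$, and

$$Z_k(t)=t\,(t-k)^{k-1}\int e^{-x(t-k)}\,d\mu_k(x)\qquad(t>k).\tag{S10}$$

Here $\mu_k$ is a finite nonnegative measure on $[d^\star,\infty)$, and $d^\star=\min_jd_j$.

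For $T\ge1$, let $\langle\cdot\rangle_T$ denote the average with respect to the symmetric triangular probability density on $[T-2/\sigma,T]$. Its transform is

$$\psi(\lambda)=\langle e^{\lambda t}\rangle_T=e^{\lambda T}\,\frac{\sigma^2(1-e^{-\lambda/\sigma})^2}{\lambda^2}.$$

With $Z=\sum_{k\ge0}Z_k$, Fourier inversion gives $\langle Z\rangle_T-1=(2\pi i)^{-1}\int_{\operatorname{Re}\lambda=1}g\psi\,d\lambda$. We move the contour to $\operatorname{Re}\lambda=1-\sigma$, where $\int|\psi|\,|d\lambda|=O(\sigma e^{-(\sigma-1)T})$. Equation (S9) then yields

$$\langle Z\rangle_T=1+O\big(M\sigma^3e^{-(\sigma-1)T}\big).\tag{S11}$$

**Closed walks of a given length.** For integers $n\ge1$ and $p\ge n\sigma$, set $r=6p\sigma$. We show that

$$\operatorname{tr}C(r)^n=O\big(M\sigma^2e^{p/\sigma+n-n\sigma}\big).\tag{S12}$$

Consider the integral

$$\mathcal I=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1}g(\lambda)\,e^{n\lambda}\Big(\frac\lambda{\lambda+6p}\Big)^p\frac{2r}{r^2-\lambda^2}\,d\lambda.$$

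For $\operatorname{Re}\lambda\ge1-\sigma$, we have $|\lambda|\le|\lambda+6p|$. On the line $\operatorname{Re}\lambda=1-\sigma$, the modulus of the last factor has integral at most $4\pi$. Moving the contour to this line gives $\mathcal I=O(M\sigma^2e^{n-n\sigma})$.

We next evaluate $\mathcal I$ term by term using Eq. (S8), counting $-1/\lambda$ as part of the term $k=0$.

*1) Terms with $k\ge n$*—Closing the contour to the right picks up only the pole at $r$. The term equals $e^{(n-k)r}U_k(r)(1+1/\sigma)^{-p}$, which is nonnegative. Keeping only $k=n$, we find that these terms sum to at least $e^{-p/\sigma}\operatorname{tr}C(r)^n$.

*2) Terms with $k<n$*—In the sector $|\arg\lambda|\le3\pi/4$, every $x\ge0$ satisfies $|\lambda+x|\ge\max\{|\lambda|,x\}/\sqrt2$. Hence $U_k$ is analytic there, with $|U_k|=O\big(M2^{k/2}(1+1/|\lambda|)\big)$. In the part of the sector with $\operatorname{Re}\lambda\le1$, the integrand is bounded near $0$ and decays at least as fast as $|\lambda|^{-2}$.

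We may therefore deform the contour to the rays $\lambda=te^{\pm3\pi i/4}$, $t\ge0$. On these rays, $|r^2-\lambda^2|\ge r^2$. Each term is thus bounded by

$$O(M2^{n/2})\int_0^\infty\Big(1+\frac1t\Big)e^{-t/\sqrt2}\Big(\frac{\sqrt2\,t}{6p}\Big)^pdt=O\big(M2^{n/2}3^{-p}\big),$$

where we used $p!\le p^p$. The $n$ terms together contribute $O(Me^{n-n\sigma})$.

Comparing the two evaluations of $\mathcal I$ proves Eq. (S12).

**Completion of the upper bound.** Assume now that $A_{jk}\le a$ and that $\Gamma(A)\ge\sigma=\ln M+3\ln\ln M+c$. We fix $c$ and let $M\to\infty$. Take $p=\lceil2M\sigma\rceil$, and let $\rho$ be the spectral radius of $C(r)$.

Turán's second main theorem [16] implies that complex numbers $\zeta_1,\dots,\zeta_M$ with $\max_i|\zeta_i|=1$ satisfy

$$\max_{M<n\le2M}\Big|\sum_i\zeta_i^n\Big|\ge2(16e)^{-M}.$$

Hence $\rho^n\le(16e)^M\operatorname{tr}C(r)^n$ for some $n$ in this range. Taking $n$th roots in Eq. (S12) gives $\rho=O(e^{-\sigma})$. In particular, $r\rho=O(M\sigma^2e^{-\sigma})=o(1)$.

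The smallest row sum of a nonnegative matrix does not exceed its spectral radius. Some node $j$ therefore has $d_j/(r+d_j)\le\rho$, so $d_j=o(1)$. Deleting row and column $j$ cannot increase the spectral radius. Some other node $k$ therefore has $(d_k-a)/(r+d_k)\le\rho$, so $d_k\le a+o(1)$.

Equation (S11) with $T=1$ now gives

$$1+e^{-a}-o(1)\le e^{-d_j}+e^{-d_k}\le\langle Z\rangle_1\le1+O(e^{-c}).$$

This is a contradiction when $c$ is large in terms of $a$, which completes the proof of Result 1. ∎

## SIII. Classes of networks with bounded rate

In this section, we prove the four bounds of Result 2.

*1) Networks with equal indegrees*—Let $\Delta=dI$. Then $\chi=\prod_j(\lambda+d-\nu_jz)$, where $\nu_1=d,\nu_2,\dots,\nu_M$ are the eigenvalues of $A$. The first factor contains the neutral root.

If $d<1$, the second factor vanishes at $W_0(\nu_2e^d)-d$, where $W_0$ is the principal branch of the Lambert function. Since $\operatorname{Re}W_0\ge-1$ [17], we obtain $\Gamma\le1+d<2$.

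If $d\ge1$, substitute $\lambda+d=-y\cot y+iy$. Then

$$(\lambda+d)e^{\lambda+d}=-\frac y{\sin y}\,e^{-y\cot y},$$

which takes every positive value as $y$ runs through $(\pi,2\pi)$. The first factor thus has a root $\lambda=-s+iy$ with $\pi<y<2\pi$. By convexity, $e^s=|1+\lambda/d|\le\max\{1,|1+\lambda|\}$. Hence $e^{2s}\le(s-1)^2+4\pi^2$, which forces $s<2$. ∎

*2) Reciprocal networks*—Suppose that $A=A^\top$ and $\Gamma>6$. The root $0$ is then simple, so the network is connected.

The symmetric matrix $G(s)=sI-\Delta+e^sA$ is nonsingular for $0<s\le6$. At $s=0$ it has $M-1$ negative eigenvalues, and for $s>0$ it satisfies $\mathbf1^\top G\mathbf1>0$. It therefore has exactly one positive eigenvalue throughout $(0,6]$. We use this fact at two values of $s$.

At $s=1$, choose a node $j$ of smallest indegree $d^\star$, and let $\kappa=(G\mathbf1)_j=1+(e-1)d^\star$. The form $G$ is not positive definite on the span of $\mathbf e_j$ and $\mathbf1$, so $G_{jj}\,\mathbf1^\top G\mathbf1\le\kappa^2$. Since $G_{jj}\ge1-d^\star$ and $\mathbf1^\top G\mathbf1\ge2\kappa$, we obtain $d^\star\ge1/(1+e)>1/4$.

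At $s=6$, let $N=\Delta^{-1/2}A\Delta^{-1/2}$. Its largest eigenvalue is $1$, with a real unit eigenvector $\varphi$. Because $e^{-6}\Delta^{-1/2}G\Delta^{-1/2}\succeq N-e^{-6}I$, all other eigenvalues of $N$ are at most $e^{-6}$. Thus

$$N\preceq e^{-6}I+\varphi\varphi^\top.\tag{S13}$$

Now let $X$ be any diagonal matrix with diagonal entries in $(0,4]$, and set $Y=e^\lambda(I+\lambda X)$. We claim that $\det(Y-N)$ has no zero on the boundary of the rectangle

$$\{\lambda=x+iy:\ -\tfrac92\le x\le1,\ \pi\le y\le2\pi\}.$$

Suppose that $Yu=Nu$ with $\|u\|=1$. Put $b=u^*Xu>0$ and $\ell=|1+\lambda b|$. The number $u^*Nu=e^\lambda(1+\lambda b)$ is real, which excludes $y=\pi$ and $y=2\pi$. For $\pi<y<2\pi$, its argument lies in $(\pi,3\pi)$, so $u^*Nu=e^x\ell$. Since $N\preceq I$, this excludes $x=1$.

On the remaining side, $x=-9/2$, we have $|\lambda|/y\le7/4$ and $|\lambda|^2/y\le10$. We also have $\ell\ge yb$ and $\ell\ge y/|\lambda|\ge4/7$. Therefore

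$$\|Yu\|^2\le e^{2x}(1+4|\lambda|^2b)\le42\,e^{2x}\ell\le\tfrac12e^x\ell.$$

Because $|\varphi^\top u|=|\varphi^\top Nu|\le\|Yu\|$, Eq. (S13) gives $e^x\ell\le e^{-6}+\frac12e^x\ell$. This implies $2/7\le e^{-3/2}$, which is false. The claim follows.

Deform $X$ linearly from $I$ to $\Delta^{-1}$. By the argument principle, the number of zeros in the rectangle does not change. At $X=I$, the determinant contains the factor $e^\lambda(1+\lambda)-1$, which has a zero in the rectangle by case 1 with $d=1$. At $X=\Delta^{-1}$, the determinant equals $e^{M\lambda}\chi(\lambda)/\det\Delta$. Hence $\chi$ has a zero in the rectangle, contradicting $\Gamma>6$. ∎

*3) Networks with a strict master*—Suppose that $A_{jk}=0$ for all $k\ne j$, and that all weights are at most $a$. Let $A'$ and $\Delta'$ be obtained by deleting row and column $j$. Then

$$\chi=(\lambda+d_j-d_jz)\det(\lambda I+\Delta'-zA'),$$

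and the first factor contains the neutral root.

The matrix $sI-\Delta'+e^sA'$ has nonnegative off-diagonal entries. Its rightmost eigenvalue is therefore real, depends continuously on $s$, and lies between its smallest and largest row sums. These sums are nonpositive at $s=0$. At $s=a$, the sum of row $k$ is at least $a-A_{kj}\ge0$. The eigenvalue thus vanishes at some $s\in[0,a]$, which gives $\Gamma\le a$. ∎

*4) Simultaneously triangularizable networks*—In this case, the eigenvalues of $A+t\Delta$ are $M$ affine functions of $t$. Choose a strongly connected component that receives no outside input, with blocks $A_c$ and $\Delta_c$.

The Perron eigenvalue of $A_c+t\Delta_c$ is simple and hence real analytic for $t\in\mathbb R$. It is always an eigenvalue of $A+t\Delta$, so it must coincide identically with one of the affine functions. Its asymptotic slopes as $t\to\pm\infty$ are the largest and smallest indegrees in the component. These indegrees are therefore equal.

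If the component has at least two nodes, its characteristic function is a factor of $\chi$, and case 1 gives $\Gamma<2$. If it has a single node, case 3 gives $\Gamma\le a$. ∎

## SIV. Indegrees of networks with logarithmic rate

In this section, we prove Result 3. We apply Eqs. (S10)–(S12) with $\sigma=c\ln M$ and set $n_0=\lceil2/c\rceil$. All limits are taken as $M\to\infty$.

**Only short walks contribute.** For fixed $T\ge n_0$, Eq. (S11) gives $\langle Z\rangle_T\to1$.

Fix $k>n_0$ and take $p=\lceil k\sigma\rceil$ and $r=6p\sigma$. Equation (S12) bounds $\operatorname{tr}C(r)^k$ by $\sigma^2/M$ times a constant depending on $k$. Since $C(1)\le rC(r)$ entrywise and the triangular density is at most $\sigma$,

$$\langle Z_k\rangle_T\le\sigma e^TU_k(1)\le2\sigma e^Tr^k\operatorname{tr}C(r)^k\longrightarrow0.$$

Terms with $k\ge T$ contribute nothing to the average. The partial sum $Z_{\le}=\sum_{k=0}^{n_0}Z_k$ therefore satisfies $\langle Z_\le\rangle_T\to1$ for every fixed $T\ge n_0$.

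**The smallest indegree.** Let $T_0=n_0+2$ and fix $s>0$. For $t\ge n_0+1$, Eq. (S10) and the formula for $Z_0$ give

$$Z_\le(t+s)\le(1+s)^{n_0}e^{-d^\star s}Z_\le(t).$$

Average this inequality with $\langle\cdot\rangle_{T_0}$. Since $\langle Z_\le\rangle_{T_0}$ and $\langle Z_\le\rangle_{T_0+s}$ both tend to $1$, we obtain $\limsup d^\star\le n_0\ln(1+s)/s$. As $s$ is arbitrary, $d^\star\to0$.

**The remaining indegrees.** Let $d^{\star\star}$ be the second smallest indegree. Then

$$e^{-d^\star T_0}+e^{-d^{\star\star}T_0}\le\langle Z\rangle_{T_0}\longrightarrow1.$$

The first term tends to $1$, so $d^{\star\star}\to\infty$. ∎
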